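# ESTIMATION OF AN ANALYTIC SPECTRAL DENSITY ON A COMPACT SET OF FREQUENCIES: THE CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded spectral density of a Gaussian stationary sequence is to be estimated in $L_p(\Lambda)$, $1\le p<\infty$, from $T$ observations. The set $\Lambda$ is compact and locally of positive measure. On $\Lambda$ the density agrees with a function that is analytic and bounded in a bounded, symmetric, simply connected domain. For an interval, Ibragimov found that the rate $\sqrt{\ln T/T}$ breaks down at $p=4$. We show that the critical exponent $p^*$ is twice the integrability exponent of the equilibrium density of $\Lambda$. For $p>p^*$ this rate is unattainable on every such set. If $p^*>2$ and the gaps of $\Lambda$ satisfy a smallness condition, whose exponent cannot be lowered, we find the exact asymptotics of the minimax risk for $p<p^*$ and its order for all $p$. Nowhere dense sets are allowed. Always $p^*\le4$, every value in $(2,4]$ occurs, and no set admits faster rates than an interval.

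*Key words and phrases.* Spectral density, minimax risk, equilibrium measure, Christoffel function.

## 1. Introduction.

We observe $X_1,\dots,X_T$ from a real centred stationary Gaussian sequence with $\mathbf EX_jX_{j+k}=\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)d\lambda$. The even function $f$ is to be estimated on a compact set $\Lambda\subset(0,\pi)$ of positive measure. Null sets play no role, so we assume throughout that every neighbourhood of every point of $\Lambda$ meets $\Lambda$ in positive measure.

Let $G\supset\Lambda$ be a bounded simply connected domain, symmetric about the real axis. The class $F$ consists of the spectral densities $f\le M$ that agree almost everywhere on $\Lambda$ with a function analytic in $G$ and bounded there by $M$. On $\Lambda$ we identify $f$ with this function. No smoothness is required off $\Lambda$. Write $|\cdot|_p$ for the norm of $L_p(\Lambda)$, and put

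$$\Delta_p(T)=\inf_{\hat f}\sup_{f\in F}\big(\mathbf E_f|\hat f-f|_p^p\big)^{1/p},\qquad 1\le p<\infty.\tag{1.1}$$

For an interval, Ibragimov [1] obtained the rates

$$r_p(T)=\begin{cases}T^{-1/2}(\ln T)^{1/2},&p<4,\\ T^{-1/2}(\ln T)^{1/2}(\ln\ln T)^{1/4},&p=4,\\ T^{-1/2}(\ln T)^{1-2/p},&p>4.\end{cases}\tag{1.2}$$

Related problems on an interval are treated in [2], [3]. For functions analytic in a strip there is no change of rate at any finite $p$, and exact constants have been studied in [4], [5], [6]. For quadratic loss in Gaussian noise, the order of the risk is known for every convex class [7]. The number 4 in (1.2) comes from a computation with Legendre polynomials. Our aim is to find what determines it.

Let $\mu$ be the equilibrium measure of $\Lambda$, that is, the probability measure on $\Lambda$ minimizing $I(\mu)=-\iint\ln|x-y|\,d\mu\,d\mu$. Define

$$p^*=p^*(\Lambda)=\sup\{p>2:\ \mu\text{ has a density in }L_{p/2}(\Lambda)\},\tag{1.3}$$

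with $p^*=2$ if there is no such $p$. For an interval $\mu$ is the arcsine law, so $p^*=4$.

Since $f$ is unknown in the gaps of $\Lambda$, upper bounds need a condition on the gaps. We use the following one: for some $a>1/2$ and every $n$,

$$\Lambda\text{ can be covered by }n\text{ intervals of total length at most }\operatorname{mes}\Lambda+Cn^{-a}.\tag{1.4}$$

If $p^*>2$, there is a continuous function $u$ that equals $0$ on $\Lambda$, equals $1$ outside $G$, and is harmonic in $G\setminus\Lambda$. Let $\nu$ be the part of $(2\pi)^{-1}\nabla^2u$ carried by $\Lambda$. This is the equilibrium measure of the condenser $(\Lambda,G)$, and we shall see that it has a density $\nu'$. Finally, let $\gamma_p=(\mathbf E|\xi|^p)^{1/p}$ for a standard normal $\xi$.

**Theorem 1.1.** *(i) Let $p>2$, and suppose that $\mu$ has no density in $L_{p/2}$. This is so, in particular, if $p>p^*$. Then*

$$\sqrt{T/\ln T}\,\Delta_p(T)\to\infty.$$

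*(ii) Suppose that $p^*>2$ and that (1.4) holds with $a>1/2$. Then for $1\le p<p^*$*

$$\Delta_p(T)\sim\gamma_pM\sqrt{\frac{\pi\ln T}{T}}\Big(\int_\Lambda\nu'(\lambda)^{p/2}d\lambda\Big)^{1/p}.\tag{1.5}$$

The next theorem also covers $p\ge p^*$. Put

$$w_T(x)=\sup\{|h(x)|:\ h\text{ analytic in }G,\ \sup\nolimits_G|h|\le1,\ |h|_2\le T^{-1/2}\}.$$

This is the modulus of continuity, in the sense of [8], for estimation at the single point $x$.

**Theorem 1.2.** *Under the assumptions of Theorem 1.1(ii), $\Delta_p(T)\asymp|w_T|_p$ for all $1\le p<\infty$. The lower bound holds for every $\Lambda$.*

**Theorem 1.3.** *(i) For every $\Lambda$ we have $p^*\le4$, and $\Delta_p(T)\ge c\,r_p(T)$ for $1\le p<\infty$ and large $T$.*

*(ii) Every number in $(2,4]$ is the exponent $p^*$ of a set satisfying (1.4) with $a>1/2$.*

*(iii) For each $0<a<1$ there is a nowhere dense set with $p^*>2$ that satisfies (1.4) with this $a$, and for which $\limsup T^a\Delta_p(T)>0$ for all $p$. Hence the threshold $1/2$ cannot be lowered.*

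The risk used in [1] is $\mathbf E_f|\hat f-f|_p$. All our statements about orders hold for that risk too, but the constant in (1.5) is proved only for (1.1). We give no upper bounds when $p^*=2$. If $p=p^*>2$ and $\mu$ has a density in $L_{p/2}$, the only answer we give is that of Theorem 1.2.

The main step concerns the polynomials $P_k$ orthonormal in $L_2(\Lambda)$ and the function

$$K_N(z)=\sum_{k<N}|P_k(z)|^2=\sup\{|P(z)|^2:\ \deg P<N,\ |P|_2\le1\}.$$

Limits of $K_N/N$ are known on intervals contained in the support [9], [10], in the weak sense for regular measures [11], and almost everywhere on the absolutely continuous spectrum of ergodic Jacobi matrices [12]. For $p>2$ we need something different, a bound for $K_N/N$ in $L_{p/2}$. Theorem 2.1 derives it from the integrability of the equilibrium density alone. The role of the condenser in the approximation of analytic functions is classical; see [13].

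Upper bounds are proved in Section 2 and lower bounds in Section 3. Section 4 contains the examples. Positive constants $c,C$ may depend on $\Lambda,G,M$ and the exponents. For standard potential theory we refer to [14].

## 2. Upper bounds.

Throughout this section $\mu$ has a density $\rho\in L_s$, where $s>1$.

**2.1.** The function $g(z)=\int\ln|z-t|\,d\mu(t)+I(\mu)$ is continuous. By Frostman's theorem it vanishes almost everywhere on $\Lambda$, hence everywhere on $\Lambda$. So $\Omega=\overline{\mathbb C}\setminus\Lambda$ is regular for the Dirichlet problem, and $g$ is its Green function with pole at infinity.

Let $g(z,\zeta)$ be the Green function with pole $\zeta$, extended by zero to $\Lambda$. Its Riesz measure on $\Lambda$ is the harmonic measure $\omega_\zeta$. By Harnack's inequality, $\omega_\zeta$ has a density $\varphi_\zeta\le C(\zeta)\rho$, with $C(\zeta)$ bounded on compact subsets of $\Omega$.

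We use two further standard facts.

(a) A continuous nonnegative function that vanishes on a compact set, and is harmonic in the rest of a neighbourhood of that set, is subharmonic in the neighbourhood.

(b) The equilibrium measure of a compact set dominates, on that set, the equilibrium measure of any larger set. Comparison with $[0,\pi]$ gives $\rho\ge2/\pi^2$ almost everywhere on $\Lambda$.

**Theorem 2.1.** *For all $N\ge1$ and $\tau\ge e^2$,*

$$\operatorname{mes}\{x\in\Lambda:K_N(x)>N\tau\}\le C\tau^{-s}(\ln\tau)^{2s+1}.\tag{2.1}$$

*In particular, $\sup_N|K_N/N|_q<\infty$ for $1\le q<s$. Moreover, $\sup_\Lambda K_N\le e^{o(N)}$.*

**Lemma 2.1.** *Let $z_0=x+iy$, where $y>0$ and $Ng(z_0)\le C_0$. Then*

$$K_N(z)\le C(C_0,s)\Big(\int_\Lambda\varphi_{z_0}^s\Big)^{1/(s-1)}\qquad\text{for }|z-x|\le10y.$$

*Proof.* Let $\deg P<N$ and $|P|_2\le1$. For any $A>0$, the maximum principle in $\Omega$ gives

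$$\ln\frac{|P(z)|^2}{A}\le W(z):=2Ng(z)+\int\ln^+\frac{|P|^2}{A}\,d\omega_z.\tag{2.2}$$

Put $r=1-1/s$. Since $\ln^+v\le v^r/r$, Hölder's inequality gives

$$\int\ln^+\frac{|P|^2}{A}\,d\omega_z\le r^{-1}A^{-r}|\varphi_z|_s.\tag{2.3}$$

Take $A=(\int\varphi_{z_0}^s)^{1/(s-1)}$, so that $W(z_0)\le2C_0+1/r$.

The function $W$ is nonnegative and harmonic in the upper half-plane, and $W(\bar z)=W(z)$. For $0<\eta<20y$, the Poisson representation and Harnack's inequality give

$$\frac1\pi\int\frac{y\,W(t+i\eta)}{(t-x)^2+y^2}\,dt\le W(z_0+i\eta)\le C.$$

Hence the mean of $W$ over the disc $|z-x|\le20y$ is at most $C$. The left side of (2.2) is subharmonic in the plane, so it is at most $C$ for $|z-x|\le10y$. ∎

*Proof of Theorem 2.1.* Taking $A=1$ in (2.2) and (2.3), we get $|P|^2\le C_\varepsilon e^{2N\varepsilon}$ on the level set $g=\varepsilon$. By the maximum principle the same holds on $\Lambda$. This proves the last assertion.

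*Step 1: choice of scales.* Put $B=\tau^s$ and $L=\ln B\ge2$. Call $x\in\Lambda$ good if

$$r/B\le\mu(x-r,x+r)\le Br\qquad\text{for }0<r\le\pi.$$

By the maximal inequality, the right inequality fails on a set of measure at most $C/B$. The points where the left one fails are covered by open intervals $J\subset[-\pi,2\pi]$ with $\mu(J)<\operatorname{mes}J/(2B)$. Any compact part of their union has a finite subcover of multiplicity at most two, so the union has $\mu$-measure at most $3\pi/B$. By (b), the points that are not good have total measure at most $C\tau^{-s}$.

For a good point $x$, consider the continuous increasing function

$$m(y)=y\,\partial_yg(x+iy)=\int\frac{y^2\,d\mu(t)}{(t-x)^2+y^2}.$$

We have $y/(2B)\le m(y)\le CBy$ for $y\le\pi$, and $m(\pi)\ge1/2$. Define $y=y(x)$ by $m(y)=1/(NL)$. Then $c/(BNL)\le y\le B/N$. Splitting the following integral at $1/(BN)$, we obtain

$$g(x+iy)=\int_0^ym(t)\frac{dt}t\le\frac CN+\frac{\ln B^2}{NL}\le\frac CN.\tag{2.4}$$

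By Vitali's lemma there are finitely many good points $x_j$, with $y_j=y(x_j)$, such that the intervals $J_j=(x_j-y_j,x_j+y_j)$ are disjoint and the concentric intervals $5J_j$ cover all good points. Put $z_j=x_j+iy_j$.

*Step 2: summing the harmonic measures.* We claim that

$$\sum_j\varphi_{z_j}\le CNL^2\rho\quad\text{almost everywhere}.\tag{2.5}$$

The bounded function $v=(1-e^{-Ng})/N$ satisfies $0\le v\le g$, and $-\nabla^2v=Ne^{-Ng}|\nabla g|^2$ off $\Lambda$. Let $\sigma$ be the restriction of $-(2\pi)^{-1}\nabla^2v$ to the disjoint discs $D_j=\{|z-z_j|<y_j/2\}$.

On $D_j$ we have $Ng\le C$, by (2.4) and Harnack's inequality. Since $|\nabla g|^2$ is subharmonic,

$$\sigma(D_j)\ge cNy_j^2|\nabla g(z_j)|^2\ge\frac{c}{NL^2}.$$

Let $V(z)=\int g(z,\zeta)\,d\sigma(\zeta)$. The function $v-V$ is bounded, superharmonic off $\Lambda$, and zero on $\Lambda$. So it is nonnegative, and therefore $g-V\ge0$.

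By (a), $g-V$ is subharmonic near $\Lambda$, which means that $\mu\ge\int\omega_\zeta\,d\sigma(\zeta)$. Since $\omega_\zeta\ge\omega_{z_j}/3$ for $\zeta\in D_j$, (2.5) follows.

Put $A_j=N^{-1}\max\{K_N(z):|z-x_j|\le10y_j\}$. Lemma 2.1, (2.4) and (2.5) give

$$\sum_jA_j^{s-1}\le CN^{1-s}\int_\Lambda\Big(\sum_j\varphi_{z_j}\Big)^s\le CNL^{2s}.\tag{2.6}$$

*Step 3: counting dimensions.* Fix $j$ and an integer $k\ge1$. Split the polynomials of degree less than $N$ into those vanishing to order $k$ at $x_j$ and their orthogonal complement. By Schwarz's lemma, the first subspace contributes at most $4^{-k}NA_j$ to $K_N$ on $5J_j$. The second has dimension at most $k$. Since $Ny_j\le B$,

$$\int_{\Lambda\cap5J_j}K_N\le k+10\cdot4^{-k}BA_j.$$

If $A_j>\tau$, choose $k=\lceil\log_4(BA_j)\rceil$. The right side is then at most $C\ln A_j\le C(A_j/\tau)^{s-1}\ln\tau$.

Only intervals $5J_j$ with $A_j>\tau$ can contain points where $K_N>N\tau$. So the good points with $K_N>N\tau$ have measure at most

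$$\frac{C\ln\tau}{N\tau^s}\sum_jA_j^{s-1}.$$

Now (2.6) gives (2.1). ∎

**2.2.** To obtain the exact constant, we adapt the approximating space to $G$. The set $G\cap\mathbb R$ is an interval, so $G$ contains a closed ellipse with foci $\min\Lambda$ and $\max\Lambda$. By Bernstein's theorem, an analytic function bounded by $1$ in this ellipse is within $Ce^{-cN}$, on $\Lambda$, of a polynomial of degree less than $N$.

We have $(2\pi)^{-1}\nabla^2u=\nu-\tilde\nu$, where $\tilde\nu\ge0$ is carried by $\partial G$. The two measures have the same mass $\kappa$. For large $C$ the function $Cg-u$ is nonnegative in $G$. By (a), $\nu\le C\mu$, so $\nu'$ exists and belongs to $L_s$.

Since $G$ is simply connected and symmetric,

$$\frac{u(z)}{\kappa}=\frac1\kappa\int\ln|z-t|\,d\nu(t)-\operatorname{Re}\Phi(z),\qquad z\in G,\tag{2.7}$$

where $\Phi$ is analytic in $G$ and real on $G\cap\mathbb R$. Let $V_n$ be the space of functions $Pe^{-n\Phi}$ with $P$ real and $\deg P<n$. Let $k_n(z)$ be the sum of the squared moduli of an $L_2(\Lambda)$-orthonormal basis of $V_n$.

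We need the following case of a theorem of Totik [15]. *Let $\Sigma$ be a finite union of compact intervals, and let $Q$ be real analytic on $\Sigma$. Suppose that the probability measure on $\Sigma$ minimizing $I(m)+2\int Q\,dm$ has a positive continuous density $v$ near an interior point $x$. Then*

$$n^{-1}\sup\Big\{P(x)^2e^{-2nQ(x)}:\ \deg P<n,\ \int_\Sigma P^2e^{-2nQ}\le1\Big\}\to v(x).\tag{2.8}$$

**Lemma 2.2.** *(i) Uniformly in $f\in F$, $\ \inf_{h\in V_n}\sup_\Lambda|f-h|\le e^{-n/\kappa+o(n)}$.*

*(ii) Uniformly in $z\in G$, $\ k_n(z)\le e^{2nu(z)/\kappa+o(n)}$.*

*(iii) $k_n/n\to\nu'/\kappa$ in $L_q(\Lambda)$ for $1\le q<s$.*

*Proof.* (i) Choose monic polynomials $W_n$ of degree $n$, with zeros in $\Lambda$, whose normalized zero distributions tend to $\nu/\kappa$. Put $R_n=W_ne^{-n\Phi}$. By (2.7), $n^{-1}\ln|R_n|\to u/\kappa$ locally uniformly in $G\setminus\Lambda$. The maximum principle on $\{u<\varepsilon\}$ then gives $\sup_\Lambda|R_n|\le e^{o(n)}$.

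Let $h_f$ be the analytic extension of $f|_\Lambda$, and let $P$ interpolate $h_fe^{n\Phi}$ at the zeros of $W_n$. By Hermite's formula,

$$f(x)-P(x)e^{-n\Phi(x)}=\frac1{2\pi i}\oint\frac{R_n(x)}{R_n(z)}\,\frac{h_f(z)}{z-x}\,dz.$$

Take a contour around $\Lambda$ on which $u>1-\varepsilon$, and let $\varepsilon\to0$.

(ii) By Bernstein's theorem, a polynomial of degree at most $Cn$ approximates $e^{-n\Phi}$ on $\Lambda$ with relative error at most $1/2$. Therefore

$$k_n\le9K_{Cn}\quad\text{on }\Lambda,\tag{2.9}$$

and Theorem 2.1 gives (ii) on $\Lambda$. To pass to $G$, apply the maximum principle in $\Omega$ to $\ln|P(z)|-n\kappa^{-1}\int\ln|z-t|\,d\nu(t)$, and use (2.7).

(iii) As in [11], we combine a pointwise lower bound with the known total mass. For large $j$, let $\Lambda_j\subset G$ be the closed $1/j$-neighbourhood of $\Lambda$ in $\mathbb R$. It is a finite union of intervals. Let $d_j$ be the continuous function on $\overline{\mathbb C}$ that equals $u$ on $\Lambda_j$ and is harmonic elsewhere. Since $u$ is superharmonic in $\Omega$, we have $0\le d_{j+1}\le d_j\le u$. Also $d_j\to0$ uniformly.

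By (a), $u-d_j$ is subharmonic in $G$. Its Riesz measure $\nu_j$ is carried by $\Lambda_j$. By reflection and Hopf's lemma, $\nu_j$ has a positive continuous density inside $\Lambda_j$. Since $d_j$ is bounded, $\nu_j$ has mass $\kappa$, and

$$d_j(z)=\int\ln|z-t|\,d(\nu-\nu_j)(t)+\text{const}.\tag{2.10}$$

By (2.7) and (2.10), $\kappa^{-1}\int\ln|x-t|\,d\nu_j(t)-\Phi(x)$ is constant on $\Lambda_j$. So $\nu_j/\kappa$ is the minimizing measure in Totik's theorem for $\Sigma=\Lambda_j$ and $Q=\Phi$. The supremum in (2.8) increases when $\Lambda_j$ is replaced by $\Lambda$. Hence $\liminf k_n/n\ge\nu_j'/\kappa$ on $\Lambda$.

Now $d_j=0$ on $\Lambda$. Compute $\lim_{y\downarrow0}d_j(x+iy)/y$ first from (2.10) and then from the Poisson formula. For almost every $x\in\Lambda$ this gives

$$\nu'(x)-\nu_j'(x)=\frac1{\pi^2}\int_{\mathbb R}\frac{d_j(t)}{(t-x)^2}\,dt.$$

In particular these integrals are finite, and they tend to zero by dominated convergence. Thus $\liminf k_n/n\ge\nu'/\kappa$ almost everywhere.

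Both $k_n/n$ and $\nu'/\kappa$ have integral $1$, so convergence in $L_1$ follows. By (2.9) and Theorem 2.1, the sequence is bounded in every $L_q$ with $q<s$. Hölder's inequality completes the proof. ∎

**2.3.** We now construct the estimators. They are smoothed tapered periodograms, from which frequencies close to the larger gaps are excluded.

**Lemma 2.3.** *Assume (1.4) with $a>1/2$. For each $T$, let $\mathcal V$ be a Hilbert space of real continuous functions on $\Lambda$ with squared norm $|h|_2^2+b(h)$, where $b$ is a nonnegative quadratic form. Suppose that the diagonal $k(x)$ of its reproducing kernel satisfies $\sup_\Lambda k\le T^{o(1)}$.*

*Then there is $\delta>0$ with the following property. For any $p$ and $\varepsilon>0$ there are estimators $\hat f$ such that, for large $T$ and all $f\in F$, $h\in\mathcal V$, $x\in\Lambda$,*

$$\begin{aligned}\big(\mathbf E_f|\hat f(x)-f(x)|^p\big)^{1/p}\le{}&(1+\varepsilon)\Big(\gamma_pM\sqrt{2\pi/T}+\sqrt{b(h)}\Big)\sqrt{k(x)}\\&+T^{o(1)}\Big(\sup_\Lambda|f-h|+T^{-1/2-\delta}\Big).\end{aligned}\tag{2.11}$$

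*Proof.* Take a smooth function $0\le\chi\le1$ supported in $[0,1]$, with $\int\chi^2$ as close to $1$ as needed. Put

$$H=\sum_j\chi^2(j/T),\qquad I_T(\lambda)=\frac1{2\pi H}\Big|\sum_j\chi(j/T)X_je^{-ij\lambda}\Big|^2.$$

Then $\mathbf EI_T(\lambda)=\int_{-\pi}^\pi F_T(t)f(\lambda+t)\,dt$. Here $F_T$ is a probability density, and $F_T(t)\le C_mT(1+T|t|)^{-m}$ for every $m$.

Choose $\delta>0$ with $a(1-2\delta)\ge1/2+\delta$. Let $E$ be the union of the $[T^{1-2\delta}]$ intervals given by (1.4). Let $\Lambda_T$ be the set of $\lambda\in\Lambda$ whose $T^{\delta-1}$-neighbourhood lies in $E$. Then

$$\operatorname{mes}(E\setminus\Lambda)\le CT^{-1/2-\delta},\qquad\operatorname{mes}(\Lambda\setminus\Lambda_T)\le2T^{-\delta}.$$

The functions $f\in F$ are uniformly Lipschitz on $\Lambda$. So for $|t|<T^{\delta-1}$,

$$\int_{\Lambda_T}|f(\lambda+t)-f(\lambda)|\,d\lambda\le C|t|+M\operatorname{mes}(E\setminus\Lambda).$$

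Together with the decay of $F_T$, this gives

$$\int_{\Lambda_T}|\mathbf EI_T-f|\le CT^{-1/2-\delta}.\tag{2.12}$$

Replace $|h|_2^2$ by $\int_{\Lambda_T}h^2$ in the squared norm of $\mathcal V$. This changes it by a factor between $1-2T^{-\delta}\sup k$ and $1$. The new reproducing kernel $\tilde k$ therefore satisfies $\tilde k(x,x)\le(1+o(1))k(x)$ and $|\tilde k(x,\lambda)|\le T^{o(1)}$. Define

$$\hat f(x)=\int_{\Lambda_T}\tilde k(x,\lambda)I_T(\lambda)\,d\lambda.$$

By the reproducing property and the Cauchy inequality for $b$,

$$\Big|\int_{\Lambda_T}\tilde k(x,\lambda)h(\lambda)\,d\lambda-h(x)\Big|\le\sqrt{b(h)\,\tilde k(x,x)}.$$

With (2.12), this bounds the bias by the terms of (2.11) that do not contain $\gamma_p$.

For the random part, put $\psi=\tilde k(x,\cdot)\mathbf 1_{\Lambda_T}$, so that $|\psi|_2^2\le\tilde k(x,x)$. Let $A$ be the $T\times T$ matrix with entries $\int_\Lambda\psi(\lambda)\cos(j-l)\lambda\,d\lambda$. Parseval's identity gives

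$$\|A\|_{HS}^2\le\pi T|\psi|_2^2,\qquad\|A\|\le\pi|\psi|_\infty.\tag{2.13}$$

The covariance matrix of the tapered sample has norm at most $2\pi M$. Hence $\hat f(x)-\mathbf E\hat f(x)$ is distributed as $\sum\alpha_j(\xi_j^2-1)$, where the $\xi_j$ are independent standard normal and

$$2\sum\alpha_j^2\le2\pi M^2TH^{-2}|\psi|_2^2,\qquad\max|\alpha_j|\le T^{-1+o(1)}.$$

For each $\eta>0$, the $L_p$ norm of such a sum is at most

$$(\gamma_p+\eta)\Big(2\sum\alpha_j^2\Big)^{1/2}+C_\eta\max|\alpha_j|.$$

Indeed, all moments of the standardized sum are uniformly bounded. If $\max\alpha_j^2/\sum\alpha_j^2$ is small, the bound follows from the central limit theorem. Otherwise the second term alone suffices. This proves (2.11). ∎

**2.4.** Let $p<p^*$, and choose $s>\max(1,p/2)$ with $\rho\in L_s$. Apply Lemma 2.3 with $\mathcal V=V_n$, $b=0$ and $n=[(1+\varepsilon)\kappa\ln T/2]$. By Lemma 2.2(ii) its hypothesis holds. By Lemma 2.2(i), $h$ can be chosen so that the second line of (2.11) is $o(T^{-1/2})$. Take the $L_p(\Lambda)$ norm, use Lemma 2.2(iii), and let $\varepsilon\to0$. This gives the upper bound in (1.5).

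For Theorem 1.2, let $\Psi$ map $G$ conformally onto the unit disc, be real on the real axis, and vanish at a point outside $\Lambda$. Let $\mathcal H$ be the Hardy space of functions $h=\sum_{j\ge0}c_j\Psi^j$, with real $c_j$ and $\|h\|^2=\sum c_j^2<\infty$. The extension of each $f\in F$ has norm at most $M$. Put

$$\|h\|_*^2=\|h\|^2+T|h|_2^2,\qquad k_*(x)=\sup\{h(x)^2:\|h\|_*\le1\}.$$

If $\|h\|\le1$, then on $\Lambda$ the function $h$ is within $T^{-1/2}$ of a polynomial of degree less than $N=[C\ln T]$. Hence $Tk_*\le CK_N\le T^{o(1)}$ on $\Lambda$. Constant functions show that $Tk_*\ge c$. Lemma 2.3, with $\mathcal V=\mathcal H$, $b(h)=\|h\|^2/T$ and $h=f$ on $\Lambda$, now gives

$$\Delta_p(T)\le C\big|\sqrt{k_*}\big|_p,\qquad1\le p<\infty.\tag{2.14}$$

In 3.4 we show that $\sqrt{k_*}\asymp w_T$.

## 3. Lower bounds.

Condition (1.4) is not used in this section. The assumption $p^*>2$ is used only for the exact constant.

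**3.1.** All the bounds rest on one lemma, which gives a prior that is unfavourable at every point of $\Lambda$ at once. Its proof is the usual Bayes argument under local asymptotic normality [16]. Write $\|h\|_G=\sup_G|h|$.

**Lemma 3.1.** *For $p\ge1$ and $0<\varepsilon<1$ there is $r=r(p,\varepsilon,M)\in(0,1/2)$ with the following property. Let $e_1,\dots,e_n$ be analytic in $G$ and real on $\Lambda$, and put $h_v=\sum v_je_j$ for $v\in\mathbb R^n$. Suppose that*

$$T|h_v|_2^2\le|v|^2\quad\text{for all }v,\qquad\mathbf E\|h_\xi\|_G\le r,\tag{3.1}$$

*where $\xi$ is a standard normal vector. Then there is a measure $\Pi$ on $F$, of mass at most $1$, such that for every estimator and every $x\in\Lambda$*

$$\int\mathbf E_f|\hat f(x)-f(x)|^p\,d\Pi(f)\ge(1-\varepsilon)\gamma_p^p\Big(2\pi M^2\sum_je_j(x)^2\Big)^{p/2}.\tag{3.2}$$

*Proof.* Consider first the estimation of $t$ from one $N(t,2\pi M^2)$ observation, with loss $|\hat t-t|^p$. As prior take $N(0,\sigma^2)$ restricted to $[-A,A]$, without normalization, and call it $\pi_0$. Fix $\sigma$, and then $A$, so large that the Bayes risk exceeds

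$$R_0=(1-\varepsilon/2)\gamma_p^p(2\pi M^2)^{p/2}.$$

Now let $\theta=\sigma\xi$ and

$$f_\theta(\lambda)=M-2\sqrt r+h_\theta(|\lambda|)\mathbf 1_\Lambda(|\lambda|).$$

Let $\Pi$ be the law of $f_\theta$ restricted to the event $\|h_\theta\|_G\le2\sqrt r$. For small $r$ it is carried by $F$.

Fix $x$ such that $e(x)=(e_j(x))\ne0$, and put $v=e(x)/|e(x)|$. Write $\theta=tv+\theta^\perp$, where $t\sim N(0,\sigma^2)$ is independent of $\theta^\perp$. By Jensen's inequality, $\|h_v\|_G\le2r$ and $\mathbf E\|h_{\theta^\perp}\|_G\le\sigma r$. So $\|h_{\theta^\perp}\|_G\le\sqrt r$ with probability at least $1-\sigma\sqrt r$. For such $\theta^\perp$ and small $r$, every $|t|\le A$ is allowed by $\Pi$. Also

$$f_\theta(x)=M-2\sqrt r+t|e(x)|.$$

It therefore suffices to show that, for small $r$ and any such $\theta^\perp$, the $\pi_0$-Bayes risk for $t$ is at least $R_0$.

The covariance matrix of the sample is $\Sigma_0+tD$, where $\Sigma_0\ge2\pi(M-3\sqrt r)$. The matrix $D$ is twice the matrix in (2.13) with $\psi=h_v$. Hence the eigenvalues $\alpha_j$ of $\Sigma_0^{-1/2}D\Sigma_0^{-1/2}$ satisfy

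$$\max|\alpha_j|\le Cr,\qquad J:=\tfrac12\sum\alpha_j^2\le\frac1{2\pi(M-3\sqrt r)^2}.$$

Under $t=0$, with independent standard normal $\eta_j$, the likelihood ratio $Z(t)$ satisfies

$$\ln Z(t)=\frac12\sum_j\Big(\frac{t\alpha_j\eta_j^2}{1+t\alpha_j}-\ln(1+t\alpha_j)\Big)=\frac t2\sum_j\alpha_j(\eta_j^2-1)-\frac{t^2J}2+o_P(1).$$

The remainder is uniform in $|t|\le A$ as $r\to0$.

Take any sequence of such problems with $r\to0$. Along a subsequence, $J\to J_0\le1/(2\pi M^2)$. Then $Z$ converges in law in $C[-A,A]$ to the likelihood ratio of the Gaussian shift with information $J_0$. The Bayes risk equals

$$\mathbf E_0\inf_{d}\int|d-t|^pZ(t)\,d\pi_0(t),$$

which is the expectation of a nonnegative continuous functional of $Z$. Its lower limit is thus at least the Bayes risk of the limiting shift, and this exceeds $R_0$. The required bound follows for all small $r$. ∎

Integrating (3.2) over $\Lambda$ bounds $\Delta_p$ from below. Using instead (3.2) with exponent $1$, and then Minkowski's inequality, gives a bound of the same order for $\sup_f\mathbf E_f|\hat f-f|_p$.

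**3.2.** Suppose that $\psi_1,\dots,\psi_n$ are analytic in $G$, real on $\Lambda$, and orthonormal in $L_2(\Lambda)$. Put $k=\sum|\psi_j|^2$. If $n\sup_Gk=o(T)$, the functions $e_j=\psi_j/\sqrt T$ satisfy (3.1) for large $T$. Hence

$$\Delta_p(T)\ge(1-o(1))\,\gamma_pM\sqrt{2\pi/T}\,\big|\sqrt k\big|_p.\tag{3.3}$$

If $p^*>2$, take a basis of $V_n$ with $n=[(1-\varepsilon)\kappa\ln T/2]$. By Lemma 2.2(ii), $\sup_Gk_n\le T^{1-\varepsilon+o(1)}$. So (3.3) and Lemma 2.2(iii) give the lower bound in (1.5). Theorem 1.1(ii) is proved.

For arbitrary $\Lambda$, a polynomial with $|P|_2\le1$ is bounded by $(2/\operatorname{mes}\Lambda)^{1/2}$ on half of $\Lambda$. The inequalities of Remez and Bernstein then give $\sup_GK_N\le e^{CN}$. So (3.3) yields, for a small $c_0>0$,

$$\Delta_p(T)\ge cT^{-1/2}\big|\sqrt{K_N}\big|_p,\qquad N=[c_0\ln T].\tag{3.4}$$

**3.3.** *Proof of Theorem 1.1(i).* Put $q=p/2>1$, and suppose that $\sqrt{T/\ln T}\,\Delta_p(T)$ is bounded along a subsequence. By (3.4), a subsequence of $K_N/N$ converges weakly in $L_q$ to a probability density $\rho$ on $\Lambda$. We show that $\rho$ is the density of $\mu$, which is a contradiction. The energy argument we use is familiar from random matrix theory [17].

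Consider the probability density $D=Z^{-1}e^S$ on $\Lambda^N$, where $S=\sum_{i\ne j}\ln|x_i-x_j|$. For any bounded probability density $\phi$ on $\Lambda$, two applications of Jensen's inequality give

$$\int SD=\ln Z+\int D\ln D\ge\ln Z-N\ln\operatorname{mes}\Lambda\ge-N^2I(\phi)-O(N).$$

The two-point correlation function of $D$ is $K_N(x)K_N(y)-K_N(x,y)^2$, where $K_N(x,y)=\sum_{k<N}P_k(x)P_k(y)$. Also $\iint K_N(x,y)^2=N$. So for fixed $\eta>0$,

$$\int SD\le\iint\ln\max(|x-y|,\eta)\,K_N(x)K_N(y)\,dx\,dy+O(N).$$

Divide by $N^2$, pass to the limit along the subsequence, and let $\eta\to0$. We get $I(\rho)\le I(\phi)$. The energy is continuous on $L_q$, so $\rho$ minimizes it among all probability densities in $L_q(\Lambda)$.

The first variation shows that $U(x)=-\int\ln|x-t|\rho(t)\,dt\ge I(\rho)$ almost everywhere on $\Lambda$. Since $U$ is continuous, this holds everywhere on $\Lambda$. Hence

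$$0\le I(\mu-\rho)=I(\mu)-2\int U\,d\mu+I(\rho)\le I(\mu)-I(\rho).$$

By uniqueness of the equilibrium measure, $d\mu=\rho\,d\lambda$. ∎

**3.4.** *Proof of Theorem 1.2.* We use the notation of 2.4. On $\Lambda$ we have $0<r_1\le|\Psi|\le r_2<1$. The form $T|h|_2^2$ is compact on $\mathcal H$. Let $\phi_k$ be an orthonormal basis of eigenvectors, with eigenvalues $s_1^2\ge s_2^2\ge\dots$.

Multiplication by $\Psi$ is an isometry of $\mathcal H$ whose range has codimension one, and $|\Psi h|_2\le r_2|h|_2$. The minimax principle for eigenvalues therefore gives

$$s_{k+1}\le r_2s_k.\tag{3.5}$$

This is an instance of the displacement argument of [18].

Fix $m$ with $r_2^m\le1/2$, and let $n$ be the number of $s_k$ exceeding $r_1^m$. Let $\mathcal T$ be the closed span of the $\phi_k$ with $k>n$, and put $\mathcal T_0=\mathcal T\cap\Psi^m\mathcal H$. Suppose that $h=\Psi^mh_1\in\mathcal T_0$ and $\|h\|_*\le1$. Then $\|h_1\|\le1$ and

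$$T|h_1|_2^2\le r_1^{-2m}T|h|_2^2\le1.$$

So $h(x)^2\le h_1(x)^2/4\le k_*(x)/2$ on $\Lambda$.

Consequently, any $*$-orthonormal basis $\psi_j$ of the $*$-orthogonal complement of $\mathcal T_0$ satisfies $\sum\psi_j^2\ge k_*/2$ on $\Lambda$. We take the basis consisting of $\phi_k/\sqrt{1+s_k^2}$, $k\le n$, and at most $m$ further elements. By (3.5) it can be numbered so that $\|\psi_j\|\le Cr_2^j$, $j\ge1$, with $C$ independent of $T$.

Transfer these functions to the disc. On the unit circle, the function $S=1+\sum j|\psi_j|$ has $L_2$ norm at most $C$. Let $O$ be the outer function with boundary modulus $1/S$ that is positive on the real diameter, transferred back to $G$. Then $|O|\le1$, we have $O\ge c$ on $\Lambda$, and

$$\Big\|O\sum_j\xi_j\psi_j\Big\|_G\le\max_j\frac{|\xi_j|}{j}.$$

The right side has bounded expectation. So for a small constant $c_1$, the functions $e_j=c_1O\psi_j$ satisfy (3.1), and $\sum e_j^2\ge ck_*$ on $\Lambda$. Lemma 3.1 gives $\Delta_p\ge c|\sqrt{k_*}|_p$.

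It remains to compare $k_*$ and $w_T$. The function $h_v$ with $v=e(x)/|e(x)|$ is admissible in the definition of $w_T(x)$, so $w_T^2\ge ck_*$. Conversely, by the symmetry of $G$, that definition may be restricted to functions real on $\Lambda$. These have $\|h\|_*^2\le2$, so $w_T^2\le2k_*$. Together with (2.14), this proves the theorem. ∎

**3.5.** Finally we show that every set has an edge effect at least as strong as that of an interval.

**Lemma 3.2.** *If $CN^{-2}\le t\le\frac12\operatorname{mes}\Lambda$, there is a set $A\subset\Lambda$ of measure $2t$ with $\int_AK_N\ge cN\sqrt t$.*

*Proof.* Translate $\Lambda$ so that $A=\Lambda\cap(0,\infty)$ has measure $2t$ and $\Lambda\subset[-\pi,\pi]$. Let $A'$ be the right half of $A$ in measure. Then $A'\subset[t,\infty)$.

For real $X\ge0$, real $Y$ and complex $\zeta$,

$$|Y-\zeta|\le(1+|Y|)(1+X)\,|X-\zeta|\,\big(1+|X-\zeta|^{-1}\big).$$

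Over any set of $X$ of measure $1$, the integral of the logarithm of the last factor is at most an absolute constant $\ln C_2$. Let $Q$ be a polynomial of degree at most $m$, where $m\ge1$. Apply this inequality to each root of $Q(t\,\cdot)$, with $X=x/t$ and $Y=y/t$. We obtain

$$\ln|Q(y)|\le m\ln\big(C_2(1+|y|/t)\big)+\frac1t\int_{A'}\ln\big(|Q(x)|(1+x/t)^m\big)\,dx.\tag{3.6}$$

Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n=\lceil C_1t^{-1/2}\rceil$, and put

$$D_1(x)=\frac tx\big(\mathrm{Ch}_n(1+2x/\pi)-1\big).$$

On $[-\pi,0]$, Markov's inequality and the bound $|\mathrm{Ch}_n|\le1$ give $|D_1(x)|\le CC_1^2(1+|x|/t)^{-1}$. All Taylor coefficients of $\mathrm{Ch}_n$ at $1$ are nonnegative, and the quadratic one is $n^2(n^2-1)/6$. So $D_1(x)\ge cC_1^4x/t$ for $x>0$. Hence, for a large absolute constant $C_1$, the polynomial $D=C_1^{-6}D_1^2$ satisfies

$$D(y)\le C_2^{-1}(1+|y|/t)^{-2}\ \text{ on }[-\pi,0],\qquad D(x)\ge1+x/t\ \text{ on }[t,\infty).$$

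Put $P=QD^m$. By (3.6) and Jensen's inequality,

$$P(y)^2\le(1+|y|/t)^{-2m}\,\frac1t\int_{A'}P^2,\qquad-\pi\le y\le0.$$

Integrating in $y$, we get $\int_AP^2\ge|P|_2^2/2$. The polynomials $P$ form a space of dimension $m+1$, and their degrees are at most $Cmt^{-1/2}$. Take $m=[cN\sqrt t]$, and sum over an orthonormal basis of this space. ∎

*Proof of Theorem 1.3(i).* Apply Hardy's inequality to the decreasing rearrangement of $K_N$. By Lemma 3.2, for $q>1$,

$$\int_\Lambda K_N^q\ge c\int_{CN^{-2}}^{\operatorname{mes}\Lambda/2}(N/\sqrt t)^q\,dt.$$

The right side is of order $N^2\ln N$ for $q=2$, and of order $N^{2q-2}$ for $q>2$. Also $K_N\ge cN$ on $\Lambda$, by comparison with the Legendre polynomials of $[0,\pi]$. Now (3.4) gives $\Delta_p\ge c\,r_p$ in all three ranges of $p$.

If $p^*>4$, Theorem 2.1 would give $\int K_N^2\le CN^2$. This contradicts the bound for $q=2$. ∎

## 4. Examples.

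**4.1.** *Proof of Theorem 1.3(ii).* An interval gives the value $4$. Let $\beta>1$, and put $d_k=e^{-k^2}$. Let $J_k$ be the closed interval with centre $x_k=2+d_k$ and length $d_k^\beta$. For a large $k_0$, set

$$\Lambda=[1,2]\cup\bigcup_{k\ge k_0}J_k.$$

This set satisfies (1.4) with every $a$.

Let $g_0(z)$ and $g_0(z,\zeta)$ be the Green functions of the complement of $[1,2]$, and let $\Gamma_k$ be the circle $|z-x_k|=d_k/2$. The map $\sqrt{(z-2)/(z-1)}$ sends this complement onto a half-plane. From it we read off the estimates

- $g_0\asymp\sqrt{d_k}$ on and inside $\Gamma_k$;
- $g_0(\cdot,x_l)\le C\sqrt{d_k/d_l}$ on $\Gamma_k$;
- $g_0(\cdot,x_l)\ge cl^2$ on $J_l$.

By the maximum principle, the Green function $g$ of the complement of $\Lambda$ satisfies

$$g_0\ge g\ge g_0-C\sum_{l\ge k_0}l^{-2}\sqrt{d_l}\,g_0(\cdot,x_l).$$

So if $k_0$ is large, $g\asymp\sqrt{d_k}$ on $\Gamma_k$.

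The Green function $g_k$ of the complement of $J_k$ is of order $k^2$ on $\Gamma_k$. Hence $g\asymp k^{-2}\sqrt{d_k}\,g_k$ inside $\Gamma_k$. By fact (a) of 2.1, the restriction of $\mu$ to $J_k$ is comparable to $k^{-2}\sqrt{d_k}$ times the arcsine law of $J_k$. By fact (b), its restriction to $[1,2]$ is at most the arcsine law of $[1,2]$.

For $1<s<2$, the density of $\mu$ therefore belongs to $L_s$ exactly when

$$\sum_kk^{-2s}d_k^{\,s/2-\beta(s-1)}<\infty.$$

Thus $p^*=4\beta/(2\beta-1)$, which takes every value in $(2,4)$. ∎

**4.2.** *Proof of Theorem 1.3(iii).* Fix $0<a<1$. Let $n_1$ be a large power of $2$, and put $n_{k+1}=n_k^2$. Let $\delta_k$ be the power of $2$ lying in $[n_k^{-a},2n_k^{-a})$. Call the intervals $[2\pi j/n_k,2\pi(j+1)/n_k]$ cells of order $k$. Let $O_k$ be the union of their open middle parts of relative length $\delta_k$. Put

$$E_k=[\pi/4,\pi/2]\setminus\bigcup_{l\le k}O_l,\qquad\Lambda=\bigcap_kE_k.$$

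The set $\Lambda$ is nowhere dense. Each $E_k$ has at most $n_k$ components. They have length at least $c/n_k$ and are unions of cells of order $k+1$. In each of these cells, $\Lambda$ has relative measure $\prod_{l>k}(1-\delta_l)\ge1/2$.

It follows that $\operatorname{mes}(E_k\setminus\Lambda)\le Cn_{k+1}^{-a}$. Using the cover $E_k$ for $n_k\le n<n_{k+1}$, we obtain (1.4) with exponent $a$. It also follows that

$$\operatorname{mes}\big(\Lambda\cap(x-r,x+r)\big)\ge cr,\qquad x\in\Lambda,\ 0<r\le1.$$

Sets with this property are called homogeneous. By the theorem of Jones and Marshall [19], harmonic measure on a compact homogeneous subset of the line has a density in $L_s$ for some $s>1$. Hence $p^*>2$.

Both spectral densities

$$f_1=\tfrac M2(1+\mathbf 1_{O_k}),\qquad f_2=\tfrac M2(1+\delta_k)$$

belong to $F$. Their difference has mean zero and period $2\pi/n_k$, so their covariances agree at all lags smaller than $n_k$. For $T=n_k$ they give the same law to the sample. On $\Lambda$ they differ by $M\delta_k/2$. Therefore $\Delta_p(n_k)\ge cn_k^{-a}$. ∎
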